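\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand\be{\mathbf{e}}
\newcommand\bff{\mathbf{f}}
\newcommand\bg{\mathbf{g}}
\newcommand\bn{\mathbf{n}}
\newcommand\bp{\mathbf{p}}
\newcommand\bs{\mathbf{s}}
\newcommand\bu{\mathbf{u}}
\newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bz{\mathbf{z}}
\newcommand\bA{\mathbf{A}}
\newcommand\bB{\mathbf{B}}
\newcommand\bG{\mathbf{G}}
\newcommand\bI{\mathbf{I}}
\newcommand\bJ{\mathbf{J}}
\newcommand\bM{\mathbf{M}}
\newcommand\bP{\mathbf{P}}
\newcommand\bQ{\mathbf{Q}}
\newcommand\hbx{\hat{\mathbf{x}}}
\newcommand\bdelta{\boldsymbol{\delta}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\bLambda{\boldsymbol{\Lambda}}
\newcommand\bPi{\boldsymbol{\Pi}}
\newcommand\cB{\mathcal{B}}
\newcommand\cL{\mathcal{L}}
\newcommand\cT{\mathcal{T}}
\newcommand\TT{\mathbb{T}}
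\newcommand\ii{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Online State Estimation with $K$ Asynchronous Sensors: The Dimension-Free Error Exponent at Fixed Inertia Is $2-\Theta(1/K)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A proximal least-squares estimator can track a drifting state from incomplete measurements if the sensors that report in any $\tau$ consecutive steps jointly observe the state. This paper studies how the error grows with $\tau$ when there are only $K$ sensors and the dimension is unrestricted. For $K>400$ normalized noise-free sensors, unit observability margin, and a fixed inertia parameter, the worst-case error per unit drift lies between constant multiples of $\tau^{2-400/K}$ and $\tau^{2-2/(K-2)}$. With the best inertia, the exponent becomes $3/2-\Theta(1/K)$. Both results follow from a theorem on products of $n$ orthogonal projections onto $K>400$ subspaces: up to constants depending on $K$, the largest ratio of squared displacement to lost squared norm lies between $n^{1-400/K}$ and $n^{1-2/K}$.
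\end{abstract}

\section{Introduction}

In power grids and other large networks, sensors report at different times, and no single report determines the state. An estimator has to combine recent reports with older ones while the state keeps moving. Its accuracy therefore depends on how long it must wait until every direction has been observed.

Cavraro, Dall'Anese, Comden, and Bernstein~\cite{CDCB} studied this situation through the model\footnote{\emph{Notation:} boldface letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbol $\preceq$ is the positive semidefinite order. The circle $\mathbb R/2\pi\mathbb Z$ is denoted by $\TT$, the residues modulo $P$ by $\mathbb Z_P$, and the imaginary unit by $\ii$.}
\begin{equation}
\by(t)=\bA(t)\bx(t)+\bn(t),\qquad \|\bx(t)-\bx(t-1)\|\le\Delta_x .
\label{eq:model}
\end{equation}
Their online state estimator (OSE) fits the current measurement and penalizes the distance from the previous estimate with a weight $\gamma$, called the inertia. Assuming that every $\tau$ consecutive measurements observe the state, they give an error bound that is linear in $\tau$ and independent of the dimension. In their network example and in their simulations, $\bA(t)$ is drawn from a finite library. We call each matrix of the library a sensor, and ask what the true dimension-free dependence on $\tau$ is for $K$ sensors.

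For unrestricted regressors, persistent-excitation estimates give a bound that is quadratic in $\tau$; see~\cite{SM}, and~\cite{CMP} for the sharp decay rate in continuous time. These estimates do not use the size of the library. To use it, one must know how far $n$ projections onto $K$ subspaces can move a vector while barely shortening it. Let $\mathsf R_K(n)$ be the supremum of the ratio of squared displacement to lost squared norm. Trivially $\mathsf R_K(n)\le n$. The ratio is bounded for two subspaces~\cite{vN} and for orders in which every subspace recurs with bounded gaps~\cite{Sakai}. It is also bounded in terms of $K$ and the dimension~\cite{KKM}, or in terms of the angles of all subfamilies~\cite{GT}. Sakai~\cite{Sakai} asked whether such a bound holds in general. The divergent products of Paszkiewicz~\cite{Pas} and of Kopeck\'a and M\"uller~\cite{KM}, which settled the problem of Amemiya and Ando~\cite{AA}, show that $\mathsf R_K$ is unbounded for $K\ge3$; see also~\cite{KP,Kop}. These works do not determine its rate of growth.

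The main contribution of this paper is that
\[
\mathsf R_K(n)=n^{1-\Theta(1/K)}
\]
for fixed $K>400$ and large $n$. Thus, a fixed number of subspaces always saves a power of $n$ over the trivial bound, and the exponent saved is of order exactly $1/K$. For normalized noise-free sensors with unit observability margin, the worst-case error of the OSE is then $\tau^{2-\Theta(1/K)}$ at fixed inertia, and $\tau^{3/2-\Theta(1/K)}$ at the best inertia. The worst case is taken over all dimensions; the examples have dimension at most $\tau$.

The lower bound borrows three ideas from other fields. Errors are absorbed by small, fast oscillations, as in Nash's embedding construction~\cite{Nash}. The number of subspaces is reduced by repeated re-encoding, in the spirit of~\cite{CV}. Finally, different time scales share the same subspaces through a write-once memory code in the sense of Rivest and Shamir~\cite{RS}.

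\section{The State Estimator}

Let $\bx(t)\in\mathbb R^N$. The library consists of nonzero matrices $\bA_1,\dots,\bA_K$ with positive definite weights $\bQ_1,\dots,\bQ_K$. A \emph{schedule} $i_1,i_2,\dots$ selects $\bA(t)=\bA_{i_t}$. The OSE of~\cite{CDCB} is
\[
\hbx(t)=\arg\min_{\bw}\ \|\bQ_{i_t}^{-1/2}(\by(t)-\bA_{i_t}\bw)\|^2+\gamma\|\bw-\hbx(t-1)\|^2,\qquad\gamma>0 .
\]
Put $\bJ_i=\bA_i^\top\bQ_i^{-1}\bA_i$, $\bLambda_i=\gamma(\bJ_i+\gamma\bI)^{-1}$, and $\bdelta(t)=\bx(t)-\bx(t-1)$. The error $\bxi=\hbx-\bx$ obeys
\begin{equation}
\bxi(t)=\bLambda_{i_t}\Big(\bxi(t-1)-\bdelta(t)+\tfrac1\gamma\bA_{i_t}^\top\bQ_{i_t}^{-1}\bn(t)\Big).
\label{eq:err}
\end{equation}

Let $\bP_i$ be the orthogonal projector onto $\ker\bA_i$, and let $\bPi_i=\bI-\bP_i$. Let $\bar\lambda$ and $\hat\lambda$ be the smallest and the largest nonzero eigenvalue among all the $\bJ_i$, and set
\[
\kappa:=1+\gamma/\hat\lambda .
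\]
The library is \emph{normalized} if every $\bA_i$ has orthonormal rows and $\bQ_i=\bI$. In that case $\kappa=1+\gamma$ and $\bLambda_i=\bI-\bPi_i/\kappa$. The next lemma compares a general library with a normalized one.

\begin{lemma}\label{lem:compare}
Let $\bp_t=\bLambda_{i_t}\bp_{t-1}$ and $\bz_t=(\bI-\bPi_{i_t}/\kappa)\bz_{t-1}$, with $\bp_0=\bz_0$. Then
\[
\|\bz_0\|^2-\|\bz_n\|^2\le 8(\hat\lambda/\bar\lambda)\big(\|\bp_0\|^2-\|\bp_n\|^2\big).
\]
\end{lemma}

\begin{IEEEproof}
Omit the index $i_t$, and put $\bB=\bI-\bLambda$, so that $(\bar\lambda/\hat\lambda)\bPi\preceq\kappa\bB\preceq\bPi$. The difference $\be_t=\bz_t-\bp_t$ satisfies $\be_t=(\bI-\bPi/\kappa)\be_{t-1}-\kappa^{-1}(\bPi-\kappa\bB)\bp_{t-1}$. By convexity,
\[
\|\be_t\|^2\le\|\be_{t-1}\|^2-\kappa^{-1}\|\bPi\be_{t-1}\|^2+\kappa^{-1}\|\bPi\bp_{t-1}\|^2 .
\]
Summing gives $\sum\|\bPi\be_{t-1}\|^2\le\sum\|\bPi\bp_{t-1}\|^2$, and hence $\sum\|\bPi\bz_{t-1}\|^2\le4\sum\|\bPi\bp_{t-1}\|^2$. Step $t$ decreases $\|\bz\|^2$ by at most $2\kappa^{-1}\|\bPi\bz_{t-1}\|^2$. It decreases $\|\bp\|^2$ by at least $(\bar\lambda/\hat\lambda)\kappa^{-1}\|\bPi\bp_{t-1}\|^2$.
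\end{IEEEproof}

\section{The Estimator's Performance}

\begin{assumption}\label{ass:obs}
There are an integer $\tau\ge1$ and a margin $\mu>0$ such that the set $\mathcal S$ of sensors used in any $\tau$ consecutive steps satisfies $\sum_{i\in\mathcal S}\bPi_i\succeq\mu\bI$.
\end{assumption}

For a finite library, this holds with some $\mu>0$ exactly when the kernels in every window intersect only at the origin, which is the assumption of~\cite{CDCB}. The propositions below and Theorems~\ref{thm:upper} and~\ref{thm:lower} are proved in the Appendix.

\paragraph{Products of Projections}
An \emph{orbit} is a sequence $\bz_0,\dots,\bz_n$ in a real Hilbert space in which each $\bz_t$ is the orthogonal projection of $\bz_{t-1}$ onto a closed subspace $\cL_{i_t}$. With $\bs_t=\bz_t-\bz_{t-1}$, its displacement, length, and loss are
\[
D=\|\bz_n-\bz_0\|,\qquad V=\sum_t\|\bs_t\|,\qquad E=\sum_t\|\bs_t\|^2=\|\bz_0\|^2-\|\bz_n\|^2 .
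\]
Thus $\mathsf R_K(n)$ is the supremum of $D^2/E$ over nonconstant $n$-step orbits that use at most $K$ subspaces.

\begin{proposition}\label{prop:upper}
Every orbit that uses at most $K$ subspaces, $K\ge2$, satisfies $D^K\le 32^{K(K-1)/2}\,V^{K-2}E$.
\end{proposition}

\begin{proposition}\label{prop:lower}
Fix an integer $q\ge33$. There is a constant $C_q$ such that, for all large $n$, some $n$-step orbit uses at most $11q+6$ subspaces and satisfies
\[
\|\bz_0\|=1,\qquad\langle\bz_0,\bz_n\rangle\le0,\qquad E\le C_q\,n^{-(1-32/q)} .
\]
\end{proposition}

\begin{theorem}\label{thm:proj}
For every $K>400$ there is $c_K>0$ such that, for all $n\ge1$,
\[
c_K\,n^{1-400/K}\le\mathsf R_K(n)\le32^{K-1}\,n^{1-2/K}.
\]
The upper bound holds for every $K\ge2$.
\end{theorem}

\begin{IEEEproof}
For the upper bound, insert $V\le\sqrt{nE}$ in Proposition~\ref{prop:upper}. For the lower bound, take $q=\lfloor K/12\rfloor\ge33$, so that
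\begin{equation}
11q+6\le K-2,\qquad 32/q<400/K .
\label{eq:q}
\end{equation}
The orbit of Proposition~\ref{prop:lower} has $D\ge1$. Small values of $n$ are covered by $\mathsf R_K(n)\ge1$.
\end{IEEEproof}

\paragraph{Bounded Noise}
Suppose that $\|\bn(t)\|\le\Delta_n$, and let $c=\max_i\|\bA_i^\top\bQ_i^{-1}\|$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:obs} hold for a library of at most $K$ sensors, where $K\ge4$. Then
\[
\limsup_{t\to\infty}\|\bxi(t)\|\le C_{K,\mu}\,\frac{\hat\lambda}{\bar\lambda}\,\tau\Big[\kappa+\Big(\frac\tau\kappa\Big)^{1-\frac2{K-2}}\Big]\Big(\Delta_x+\frac{c\Delta_n}\gamma\Big),
\]
where $C_{K,\mu}$ depends only on $K$ and $\mu$.
\end{theorem}

The converse holds already without noise. Let $\mathsf W_K(\tau,\gamma)$ be the supremum of $\limsup_t\|\bxi(t)\|$ over all dimensions, all normalized libraries of at most $K$ sensors, all schedules satisfying Assumption~\ref{ass:obs} with $\mu=1$, and all trajectories with $\Delta_x=1$ and $\Delta_n=0$.

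\begin{theorem}\label{thm:lower}
For every $K>400$ there are $c_K,C_K>0$ such that, for all $\tau\ge3$ and $\gamma>0$, with $\kappa=1+\gamma$,
\begin{equation}
c_K\,\tau\Big[\kappa+\Big(\frac\tau\kappa\Big)^{1-\frac{400}K}\Big]\le\mathsf W_K(\tau,\gamma)\le C_K\,\tau\Big[\kappa+\Big(\frac\tau\kappa\Big)^{1-\frac2{K-2}}\Big].
\label{eq:main}
\end{equation}
The lower bound is realized by a periodic schedule in dimension at most $\tau$, with a library and a schedule that depend on $\tau$ and $\gamma$. Moreover,
\begin{equation}
c_K\,\tau^{\frac32-\frac{200}K}\le\inf_{\gamma>0}\mathsf W_K(\tau,\gamma)\le C_K\,\tau^{\frac32-\frac1{2K-6}} .
\label{eq:tuned}
\end{equation}
\end{theorem}

\paragraph{Stochastic Noise}
Let the state, the schedule, and $\hbx(0)$ be deterministic. Let the vectors $\bn(t)$ be independent, with zero mean and covariance $\bQ_{i_t}$. The mean of $\bxi$ obeys~\eqref{eq:err} without noise, so Theorems~\ref{thm:upper} and~\ref{thm:lower} describe the bias. The covariance is at most $\bI/(2\gamma)$ for every schedule. This follows by induction from $\bLambda_i(\bI/(2\gamma)+\bJ_i/\gamma^2)\bLambda_i\preceq\bI/(2\gamma)$.

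\begin{remark}
The linear bound in~\cite{CDCB} rests on the claim that each window contracts by $\gamma/(\gamma+\bar\lambda)$. That claim omits the angles between kernels. For two unit rows in $\mathbb R^2$ at an acute angle $\vartheta$, the norm of $\bLambda_2\bLambda_1$ tends to $\cos\vartheta$ as $\gamma\to0$. Theorem~\ref{thm:upper} recovers a linear bound for at most four sensors. Theorem~\ref{thm:lower} shows that, for $K>400$, no factor depending only on $K$, $\mu$, $\gamma$, $\bar\lambda$, and $\hat\lambda$ can restore it.
\end{remark}

\begin{remark}
The tuning rule of~\cite{CDCB} sends $\gamma$ to zero with the noise. For large $K$ and $\tau$, a comparison of~\eqref{eq:main} and~\eqref{eq:tuned} shows that inertia of order $\tau^{1/2-1/(2K-6)}$ is polynomially better in the worst case, even with exact measurements.
\end{remark}

\section{Worst-Case Schedules}\label{sec:construction}

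The orbit of Proposition~\ref{prop:lower} will follow a curve $\bz(t)$, $t\in\TT$, that is specified by its Gram kernel $\Gamma(t,s)=\langle\bz(t),\bz(s)\rangle$. A set of times $\cT\subseteq\TT$, called a \emph{channel}, defines the subspace spanned by $\bz(\cT)$. At times in $\cT$, projections onto this subspace can push the orbit in directions orthogonal to it.

Accordingly, say that $Y(t,s)$ is \emph{carried by} $\cT$ if it vanishes unless $t\in\cT$ and $s\notin\cT$. The aim is to write $\partial_t\Gamma$, up to a small remainder, as a sum of functions carried by few channels. This is easy with a few channels for each dyadic time scale. The work lies in merging all of these into $O(q)$ channels.

\paragraph{Parameters and Norms}
Fix $q\ge33$ and let $h$ be a large integer. Put
\[
\beta=4/q,\qquad R=\lceil\log_2\log_2h\rceil,\qquad a_0=\lceil h/q^{R+2}\rceil,\qquad a_r=q^ra_0 .
\]
Then $2^{a_0}$ grows faster than any power of $h$, and $h/q\le a_{R+1}=(1+o(1))h/q$. Constants in $O(\cdot)$ may depend on $q$. We write $A\lesssim B$ if $A\le h^{O(1)}B$.

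A \emph{kernel} is a complex function $G(t,s)=\sum_{k,l\in\mathbb Z}G_{kl}e^{\ii(kt+ls)}$ with $\|G\|_{\rm A}:=\sum|G_{kl}|<\infty$. For an integer $x\ge0$, called a \emph{level}, define
\[
\|G\|_x=\sum_{k,l}|G_{kl}|\exp\sqrt{\frac{|k|+|l|}{2^xh^2}} .
\]
These norms are submultiplicative and nonincreasing in $x$. They also apply to functions of one variable.

Throughout, \emph{smooth} means of Gevrey class $3/2$. This class is closed under products, and it contains the analytic functions, cutoff functions, and partitions of unity~\cite[Secs.~1.4, 8.4]{Hor}. The Fourier transform of a periodic or compactly supported member decays as $O(e^{-\epsilon|k|^{2/3}})$ for some $\epsilon>0$. Hence a fixed smooth periodic function of arguments $2^jt$ and $2^js$, with all $j\le x$, has $\|\cdot\|_x=O(1)$.

Fix a smooth $\phi$ supported in $[-1,1]$ with integral $2\pi$. Fix a smooth $\tilde\phi$ supported in $[-2,2]$ and equal to one on $[-1,1]$. To divide $\TT$ into $S$ \emph{slots}, let $\phi_j$ and $\tilde\phi_j$, $0\le j<S$, be the periodizations of $S\phi(S\theta-2\pi j)$ and $\tilde\phi(S\theta-2\pi j)$. Each $\phi_j$ has mean one, $\tilde\phi_j=1$ on $\supp\phi_j$, and the $\tilde\phi_j$ have disjoint supports. If $S\le h^2$, the Fourier coefficients of any one of these functions $\varphi$ satisfy
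\begin{equation}
\sum_m|\hat\varphi(m)|\,e^{2\sqrt{|m|}/h}=O(h^2).
\label{eq:slot}
\end{equation}

\paragraph{Merging Channels}
Given levels $x_1<\dots<x_d$, write $\theta_m=2^{x_m}t$. An \emph{$m$-factor} is a function of $t$ that is a smooth function of $(\theta_1,\dots,\theta_m)\in\TT^m$. A $0$-factor is a constant.

\begin{lemma}\label{lem:merge}
Let $P\ge4d-1$ be odd. Let channels $\cT_{m,p}$ be given for $1\le m\le d$ and $p\in\mathbb Z_P^2$. There are $d+2P$ new channels such that every kernel $Y$ carried by $\cT_{m,p}$ is a finite sum of terms of two kinds:
\begin{enumerate}[(a)]
\item $Y(t,s)\,b(t)\,b'(s)$, carried by a new channel, where $b$ is a $d$-factor and $b'$ is an $m$-factor;
\item $Y(t,s)\,b(t)\,(1-\phi_j(2^{x_{m'}}t))$, where $m'\ge m$ and $b$ is an $(m'-1)$-factor.
\end{enumerate}
The numbers of terms and slots, and the smooth functions that define the factors, depend only on $d,P,m,p$. If $d=1$, there are at most $P^4$ slots and $O(P^8)$ terms. In that case each factor is a slot function, or one minus a (possibly empty) sum of distinct slot functions.
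\end{lemma}

\begin{IEEEproof}
Take two disjoint copies of $\mathbb Z_P$. Let $\cB_m$ consist of the subsets of their union with exactly $2m$ elements in each copy. The \emph{checksum} $p(B)\in\mathbb Z_P^2$ lists the sums of the elements of $B$ in the two copies.

Any set with at most $2m-2$ elements per copy extends to a member of $\cB_m$ with any prescribed checksum. To see this, first enlarge it to $2m-2$ elements per copy. In each copy there are $(P-1)/2\ge2m-1$ disjoint pairs with a given sum, and one of them avoids the set.

For each $m$, give every $B\in\cB_m$ its own slot $(\phi_B,\tilde\phi_B)$, leaving slot $0$ unassigned. By induction on $m$, we construct smooth functions
\[
\psi_B=\chi_B(\theta_1,\dots,\theta_{m-1})\,\phi_B(\theta_m),\qquad
\tilde\psi_B=\tilde\chi_B(\theta_1,\dots,\theta_{m-1})\,\tilde\phi_B(\theta_m)
\]
on $\TT^d$ such that
\begin{equation}
\supp\tilde\psi_B\cap\supp\tilde\psi_{B'}\ne\emptyset\quad\Longrightarrow\quad B\subseteq B'\ \text{ or }\ B'\subseteq B .
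\label{eq:nested}
\end{equation}
For $B\in\cB_m$, let $\mathcal O_B\subseteq\TT^{m-1}$ be the open set obtained by removing $\supp\tilde\psi_{B'}$ for all $B'\in\cB_1\cup\dots\cup\cB_{m-1}$ with $B'\not\subseteq B$. At any point of $\TT^{m-1}$, the earlier sets whose supports contain that point form a chain. Its union extends to a member of $\cB_m$ with any checksum. Hence, for each $p$, the sets $\mathcal O_B$ with $p(B)=p$ cover $\TT^{m-1}$. Choose a subordinate partition of unity $\{\chi_B:p(B)=p\}$. Choose $\tilde\chi_B$ supported in $\mathcal O_B$ and equal to one on $\supp\chi_B$. For $m=1$, take $\chi_B=\tilde\chi_B\in\{0,1\}$. Then~\eqref{eq:nested} is preserved, and $\tilde\psi_B=1$ on $\supp\psi_B$.

Now regard these functions as functions of $t$. The new channels are
\begin{align*}
\mathcal U_m&=\{t:\ \psi_B(t)\ne0\text{ and }t\in\cT_{m,p(B)}\text{ for some }B\in\cB_m\},\\
\mathcal V_\iota&=\{t:\ \tilde\psi_B(t)=0\text{ for every }B\in\cB_1\cup\dots\cup\cB_d\text{ that contains }\iota\},
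\end{align*}
where $1\le m\le d$ and $\iota$ ranges over the $2P$ elements.

Fix $m$ and $p$. Let $\sum_B$ run over the members of $\cB_m$ with checksum $p$, and let $\sum_{B'}$ run over the other members. With $\pi_m=\prod_{m'>m}\phi_0(\theta_{m'})$, telescoping gives
\[
1=\sum_B\psi_B\pi_m+\sum_B\chi_B\big(1-\phi_B(\theta_m)\big)
+\sum_{m'>m}\Big(\sum_B\psi_B\prod_{m<m''<m'}\phi_0(\theta_{m''})\Big)\big(1-\phi_0(\theta_{m'})\big).
\]
After multiplication by $Y$, the last two sums consist of terms of kind~(b). Split each remaining term $Y\psi_B(t)\pi_m(t)$ by means of
\[
1=\Big(1-\sum_{B'}\tilde\psi_{B'}(s)\Big)+\sum_{B'}\tilde\psi_{B'}(s).
\]

The first piece is carried by $\mathcal U_m$. Indeed, it vanishes unless $t\in\mathcal U_m$. If $s\in\mathcal U_m$, then either $s\in\cT_{m,p}$ and $Y(t,s)=0$, or $\sum_{B'}\tilde\psi_{B'}(s)=1$.

For the piece indexed by $B'$, choose $\iota\in B'\setminus B$, and consider a point $(t,s)$ where the piece is nonzero. Then $s\notin\mathcal V_\iota$. Suppose that $\tilde\psi_{B''}(t)\ne0$ with $B''\in\cB_{m''}$. Since $\pi_m(t)\ne0$, we have $m''\le m$. By~\eqref{eq:nested}, $B''\subseteq B$, so $\iota\notin B''$. Thus $t\in\mathcal V_\iota$, and the piece is carried by $\mathcal V_\iota$.
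\end{IEEEproof}

\paragraph{The Hierarchy}
Fix a smooth partition of unity $\zeta_1,\dots,\zeta_J$ on $\TT$ whose supports have diameter at most $1/2$. The \emph{basic channels} of level $j$ are the sets $\{t:2^jt\in\supp\zeta_i\}$, $1\le i\le J$.

Channels are collected in \emph{groups}, each with a rank and a level. For every multiple $x$ of $a_0$ with $0\le x<h+a_0$, the basic channels with levels in $(x-a_0,x]$ form a group of rank $0$ and level $x$. For $r=1,\dots,R+1$, send each group of rank $r-1$ and level $y$ to the multiple $x$ of $a_r$ with
\begin{equation}
a_r\le x-y<2a_r .
\label{eq:delay}
\end{equation}
At most $q$ groups are sent to the same $x$. If $r\le R$, merge the channels sent to $x$ by Lemma~\ref{lem:merge}, with $d=1$, $x_1=x$, and the smallest admissible $P$. Unused indices are given empty channels. The new channels form a group of rank $r$ and level $x$.

Let $M_r$ be the largest number of channels in a group of rank $r$. Then $M_0\le Ja_0$ and
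\[
M_r\le2\sqrt{qM_{r-1}}+5\le3\sqrt{qM_{r-1}} .
\]
For large $h$, it follows that every one of these merges has $P\le\sqrt h$, and that $M_R\le9q\,h^{2^{-R}}\le18q$.

By induction, groups of rank $r$ have level below $h+3a_r$. Therefore the groups of rank $R$ are sent to levels $x_m=ma_{R+1}$ with $1\le m\le q+2$, and each level receives at most $18q^2$ channels. Apply Lemma~\ref{lem:merge} once to all of them, with $d=q+2$ and the odd $P\in\{5q,5q+1\}$. This gives the \emph{final channels} $\cT_1,\dots,\cT_L$, where $L\le11q+4$. All levels used are at most $2h$.

\paragraph{The Cost of a Kernel}
Put $w_k=\max\{1,|k|\}^{1-\beta}$, $F=2^{4\beta h}$, and $\rho=2^{(1-3\beta)h}$. Consider decompositions into kernels, understood coefficientwise,
\begin{equation}
G=\partial_tX+\sum_{\ell=1}^LY^\ell+Z,
\label{eq:dec}
\end{equation}
where $X(t,s)=X(s,t)$ and $Y^\ell$ is carried by $\cT_\ell$. Here $X$ will correct the Gram kernel, $Y^\ell$ will be supplied by projections, and $Z$ is a remainder. The \emph{cost} of~\eqref{eq:dec} is
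\[
\sum_{k,l}|X_{kl}|w_kw_l+\frac1F\sum_{\ell,k,l}|Y^\ell_{kl}|w_l+\rho\|Z\|_{\rm A}.
\]
Let $[G]$ be the infimum of the costs. This is a seminorm, invariant under complex conjugation. Since $[G]\le\rho\|G\|_{\rm A}$, it is subadditive over series that converge in $\|\cdot\|_{\rm A}$.

\begin{proposition}\label{prop:cost}
If $h$ is large enough, then $[\partial_t\cos k(t-s)]\le w_k^2/40$ for every $k\in\mathbb Z$.
\end{proposition}

This contraction estimate allows the corrections $X$ to be made while the Gram kernel stays positive semidefinite.

\section{Conclusion}

For $K>400$, the growth exponent of $\mathsf R_K$ is $1-\Theta(1/K)$. For normalized noise-free sensors with unit margin, the dimension-free error exponent of the OSE is therefore $2-\Theta(1/K)$ at fixed inertia and $3/2-\Theta(1/K)$ at the best inertia. The constant $400$ has not been optimized, and the exact exponents are not determined here. The examples have a dimension that grows with $\tau$, and some of their sensors have many rows. The joint dependence on $K$, $\tau$, and $N$ is a natural next question.

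\appendix

\begin{IEEEproof}[Proof of Proposition~\ref{prop:upper}]
Write $b_K=32^{K(K-1)/2}$ and assume $D>0$. The case $K=2$ is von Neumann's argument. After deleting repetitions, the two projections alternate. For $1\le a<b$, the number $\langle\bz_a,\bz_b\rangle$ equals $\langle\bz_a,\bz_{b-1}\rangle$ if $i_a=i_b$, and $\langle\bz_{a+1},\bz_b\rangle$ otherwise. Hence $\langle\bz_1,\bz_n\rangle=\|\bz_t\|^2\ge\|\bz_n\|^2$ for some $t$. This gives $\|\bz_n-\bz_1\|^2\le\|\bz_1\|^2-\|\bz_n\|^2$, and so $D^2\le2E$.

Let $K\ge3$. We may assume that all steps are shorter than $D/8$, since otherwise $V^{K-2}E\ge(D/8)^K$. Put $r_t=\max_i\dist(\bz_t,\cL_i)$ and $r=D^2/(16V)\le D/16$. Since $\bs_t\perp\cL_{i_t}$,
\[
\|\bz_b-\bz_a\|^2=\sum_{a<t\le b}\langle\bs_t,\bz_b-\bz_a\rangle\le(r_a+r_b)V .
\]
Thus any two iterates with $r_t<r$ are less than $D/2$ apart. One of the balls of radius $D/4$ about $\bz_0$ and $\bz_n$ therefore contains no such iterate. This yields a run of consecutive iterates, all with $r_t\ge r$, whose endpoints are at least $D/8$ apart.

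Cut the run into pieces, ending each piece at the first iterate at distance at least $r$ from its start. The completed pieces have displacements $D_j\ge r$, and $\sum_jD_j\ge D/8-r\ge D/16$. Let $V_j$ and $E_j$ be their lengths and losses. Some subspace is at distance at least $r$ from the start of a piece, so it is not used before the last step of that piece. The induction hypothesis, with the last step bounded separately, gives
\[
rD_j^{K-2}\le D_j^{K-1}\le2^{K-1}b_{K-1}V_j^{K-3}E_j .
\]
Taking roots of order $K-2$ and summing by H\"older's inequality, we obtain $r(D/16)^{K-2}\le2^{K-1}b_{K-1}V^{K-3}E$. Substituting the value of $r$ gives $D^K\le32^{K-1}b_{K-1}V^{K-2}E$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:cost}]
Define
\[
\nu_x=\sup\big\{[G\cdot(e^{\ii2^xt}-e^{\ii2^xs})]:\ \|G\|_x\le1\big\}.
\]

\emph{Step 1: oscillating terms.} Let $0\le y\le x-a_0$ and $x\le2h$. Let $\|G\|_y\le1$, let $b=b(t)$ satisfy $\|b\|_{x-a_0}\le1$, and suppose there are at most $h^2$ slots. We claim that
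\begin{equation}
[G\,b(t)\,(1-\phi_j(2^xt))]\lesssim2^{(1-\beta)y-\beta x}+2^{y-x}\nu_x .
\label{eq:osc}
\end{equation}

Put $\lambda=2^yh^6$. Discard the coefficients of $G$ with $|k|+|l|>\lambda$, and those of $b$ with $|k|>2^{x-a_0}h^6$. The discarded part of the product costs $O(\rho h^2e^{-h^2})\le2^{-\beta x}$. What remains of $Gb$ is a combination, with coefficients of total modulus at most one, of monomials $e_{k,l}:=e^{\ii(kt+ls)}$ with $|l|\le\lambda$ and $|k|+|l|\le2^x/2$.

Since $1-\phi_j$ has mean zero, it remains to estimate $[e_{\Omega+k,l}]$ for $\Omega=m2^x$ with $m\ne0$. The kernel
\[
X=\frac{(\Omega+l)(e_{\Omega+k,l}+e_{l,\Omega+k})-l\,(e_{\Omega+l,k}+e_{k,\Omega+l})}{\ii\,\Omega\,(\Omega+k+l)}
\]
is symmetric. Differentiating it gives the exact identity
\[
e_{\Omega+k,l}=\partial_tX+\frac{l(\Omega+l)\,e_{l,k}-kl\,e_{k,l}}{\Omega(\Omega+k+l)}\,\big(e^{\ii\Omega t}-e^{\ii\Omega s}\big).
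\]
The cost of $X$ is $O(\lambda^{1-\beta}|\Omega|^{-\beta}+\lambda|\Omega|^{-2\beta})=O(\lambda^{1-\beta}2^{-\beta x})$. The coefficients of the fraction are $O(\lambda/|\Omega|)$. The quotient of $e^{\ii\Omega t}-e^{\ii\Omega s}$ by $e^{\ii2^xt}-e^{\ii2^xs}$ consists of $|m|$ monomials with coefficients $\pm1$, each of total frequency at most $(|m|+1)2^x$. Hence the last term has seminorm $O(\lambda2^{-x}e^{2\sqrt{|m|}/h}\nu_x)$. Summing over $m$ with~\eqref{eq:slot} proves~\eqref{eq:osc}.

\emph{Step 2: induction over levels.} We prove that
\begin{align}
\nu_y&\le2^{(1-2\beta)y-a_0},\label{eq:A}\\
[Y]&\le2^{(1-2\beta)y-3a_r}\|Y\|_y,\label{eq:B}
\end{align}
where~\eqref{eq:B} concerns every kernel $Y$ carried by a channel in a group of rank $r\le R$ and level $y$. The proof of~\eqref{eq:A} uses~\eqref{eq:B} only at levels at least $y$. The proof of~\eqref{eq:B} uses both statements only at levels above $y$. There are no groups above level $2h$, so downward induction on $y$ applies.

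For~\eqref{eq:A}, choose smooth periodic functions $\sigma$ and $g$ with $\sigma(\theta)=\theta$ and $g(\theta)=(e^{\ii\theta}-1)/\theta$ on $[-1,1]$. The functions
\[
\sigma_0(\theta)=\sigma(\theta)-\tfrac12\sigma(2\theta),\qquad\sigma_1(\theta)=e^{\ii\theta}-1-g(\theta)\sigma(\theta)
\]
vanish on $[-1/2,1/2]$. Telescoping gives
\begin{equation}
e^{\ii\theta}-1=\sigma_1(\theta)+g(\theta)\sum_{i\ge0}2^{-i}\sigma_0(2^i\theta).
\label{eq:tele}
\end{equation}

Let $\sigma_*$ be $\sigma_0$ or $\sigma_1$, and let $\|G'\|_j=O(1)$. Then
\[
[G'\sigma_*(2^j(t-s))]=O\big(2^{(1-2\beta)j-2a_0}\big).
\]
For $j>h$, this follows from $[\,\cdot\,]\le\rho\|\cdot\|_{\rm A}$. For $j\le h$, multiply by $\sum_i\zeta_i(2^jt)=1$. Each summand is carried by a basic channel of level $j$. That channel lies in a group of rank $0$ with level in $[j,j+a_0)$, so~\eqref{eq:B} gives the estimate.

Now set $\theta=2^y(t-s)$ in~\eqref{eq:tele} and multiply by $Ge^{\ii2^ys}$, where $\|G\|_y\le1$. We obtain
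\[
\nu_y=O\Big(\sum_{j\ge y}2^{y-j}\,2^{(1-2\beta)j-2a_0}\Big)=O\big(2^{(1-2\beta)y-2a_0}\big),
\]
which implies~\eqref{eq:A} for large $h$.

For~\eqref{eq:B}, assume $\|Y\|_y=1$. Let $x$ be the level to which the group is sent, so that $a_{r+1}\le x-y<2a_{r+1}$ by~\eqref{eq:delay}. Decompose $Y$ by Lemma~\ref{lem:merge}. There are $h^{O(1)}$ terms, and each $m$-factor has norm $h^{O(1)}$ at level $x_m$. For $r<R$, this follows from $P\le\sqrt h$ and~\eqref{eq:slot}. For $r=R$, it holds because the smooth functions involved do not depend on $h$.

A term of kind~(b) oscillates at some level $x'\ge x$, and its factor $b$ involves only levels at most $x'-a_0$. By~\eqref{eq:osc} and~\eqref{eq:A}, its seminorm is
\[
\lesssim2^{(1-\beta)y-\beta x'}+2^{y-2\beta x'}\le2\cdot2^{(1-2\beta)y-\beta a_{r+1}}=2\cdot2^{(1-2\beta)y-4a_r}.
\]

If $r<R$, a term of kind~(a) is carried by a channel in a group of rank $r+1$ and level $x$. By~\eqref{eq:B}, its seminorm is
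\[
\lesssim2^{(1-2\beta)x-3a_{r+1}}\le2^{(1-2\beta)y-a_{r+1}}\le2^{(1-2\beta)y-4a_r}.
\]

If $r=R$, a term of kind~(a) is carried by a final channel, and its cost weighs only the frequency in $s$. We have $\|b\|_{\rm A}=O(1)$ and $\|Yb'(s)\|_x=O(1)$, so its seminorm is
\[
\lesssim F^{-1}2^{(1-\beta)x}\le2^{(1-2\beta)y}\,2^{\beta y+2a_{R+1}-4\beta h}\le2^{(1-2\beta)y-4a_R}.
\]
Here we used $y\le2h$ and $4a_R\le a_{R+1}\le\beta h/2$.

In total, $[Y]\lesssim2^{(1-2\beta)y-4a_r}$. The hidden power of $h$ does not depend on $r$ or $y$, and it is eventually smaller than $2^{a_0}\le2^{a_r}$. This proves~\eqref{eq:B}.

\emph{Step 3: cosines.} It suffices to consider $k\ge1$. Write $k=\sum_j\epsilon_j2^j$ in binary, and put $k_j=\sum_{i<j}\epsilon_i2^i$. Then
\[
e^{\ii k(t-s)}-1=\sum_j\epsilon_j\,e^{\ii k_j(t-s)-\ii2^js}\big(e^{\ii2^jt}-e^{\ii2^js}\big).
\]
The $j$th multiplier has $\|\cdot\|_j=O(1)$. By~\eqref{eq:A}, the sum has seminorm $O(2^{-a_0}k^{1-2\beta})$. Taking imaginary parts and multiplying by $k$ gives $[\partial_t\cos k(t-s)]=O(2^{-a_0}w_k^2)$.
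\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:lower}]
Let $h$ be the largest integer with $(11q+6)2^h\le n$, and use the construction of Section~\ref{sec:construction}.

\emph{Step 1: a Gram kernel.} For an even nonnegative sequence $c=(c_k)$, put
\[
|c|=\sum_kc_kw_k^2,\qquad\Gamma_c(t,s)=\sum_kc_k\cos k(t-s).
\]
If $|c|<\infty$, Proposition~\ref{prop:cost} gives a decomposition~\eqref{eq:dec} of $\partial_t\Gamma_c$ with cost at most $|c|/20$. By taking real parts, we may assume that its kernels are real. Define
\[
c'_l=\frac1{w_l}\Big(2\sum_k|X_{kl}|w_k+\frac1F\sum_{\ell,k}|Y^\ell_{kl}|\Big).
\]
This sequence is even and nonnegative, and $|c'|\le|c|/10$.

Start from the sequence $c^0$ with $\Gamma_{c^0}=\cos(t-s)$, for which $|c^0|=1$, and iterate $c\mapsto c'$. From now on, let $c$, $X$, $Y^\ell$, and $Z$ denote the sums over all iterations. Then $|c-c^0|\le1/9$, the total cost is at most $1/18$, and
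\begin{equation}
\sum_k|X_{kl}|w_k\le\tfrac12c_lw_l,\qquad\sum_k|Y^\ell_{kl}|\le Fc_lw_l .
\label{eq:dom}
\end{equation}
The real symmetric kernel $\Gamma=\Gamma_c-X$ satisfies
\begin{equation}
\partial_t\Gamma=\sum_\ell Y^\ell+Z,\qquad\|Z\|_{\rm A}\le1/\rho,\qquad|\Gamma(t,s)-\cos(t-s)|\le1/6 .
\label{eq:gram}
\end{equation}

Let $\omega$ be a real measure on $\TT$ with finite support, and put $\omega_k=\int e^{\ii kt}d\omega$. Use the inequality
\[
2|\omega_k||\omega_l|\le(w_l/w_k)|\omega_k|^2+(w_k/w_l)|\omega_l|^2,
\]
the symmetry of $X$, and~\eqref{eq:dom}. They give $|\iint X\,d\omega\,d\omega|\le\frac12\sum c_k|\omega_k|^2$, and hence
\begin{equation}
\tfrac12\sum_kc_k|\omega_k|^2\le\iint\Gamma\,d\omega\,d\omega\le\tfrac32\sum_kc_k|\omega_k|^2 .
\label{eq:psd}
\end{equation}
Thus $\Gamma$ is positive semidefinite, and $\Gamma(t,s)=\langle\bz(t),\bz(s)\rangle$ for a curve in a real Hilbert space $\mathcal H$. Since $|e^{\ii\theta}-1|\le2|\theta|^{1-\beta}$, the upper bound in~\eqref{eq:psd} gives $\|\bz(t)-\bz(s)\|\le3|t-s|^{1-\beta}$.

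\emph{Step 2: increments of the curve.} Divide $[0,\pi]$ into $2^h$ intervals $I$ of length $\eta=\pi2^{-h}$. Put $g(s)=\int_IY^\ell(t,s)\,dt$. By~\eqref{eq:dom}, the Cauchy--Schwarz inequality, and~\eqref{eq:psd},
\[
\Big|\int g\,d\omega\Big|\le\eta F\sum_lc_lw_l|\omega_l|\le2\eta F\,\Big\|\int\bz\,d\omega\Big\| .
\]
The Riesz representation theorem gives $\bff_{I,\ell}\in\mathcal H$ with $\|\bff_{I,\ell}\|\le2\eta F$ and $\langle\bff_{I,\ell},\bz(s)\rangle=g(s)$. This vector is orthogonal to $\bz(\cT_\ell)$. If $I\cap\cT_\ell=\emptyset$, we take it to be zero.

To represent the remainder, write $Z=\sum_lZ_l(t)e^{\ii ls}$ and $\varsigma_l=\sum_k|Z_{kl}|$. Regard complex $\ell^2$ as a real Hilbert space. Omitting the indices with $\varsigma_l=0$, define
\[
\bu(s)=\big(\sqrt{\eta\varsigma_l}\,e^{-\ii ls}\big)_l,\qquad\bp_I=\Big(\frac1{\sqrt{\eta\varsigma_l}}\int_IZ_l(t)\,dt\Big)_l .
\]
Then $\langle\bp_I,\bu(s)\rangle=\int_IZ(t,s)\,dt$. Both vectors have norm at most $\sqrt{\eta/\rho}\le\eta F$.

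Let $\bar\bz=(\bz,\bu)$, a curve in $\mathcal H\oplus\ell^2$. Let $\cL_\ell$ be the closed span of $\bar\bz(\cT_\ell)$ for $\ell\le L$. Let $\cL_{L+1}$ be the closed span of $\bar\bz(\TT)$, and let $\cL_{L+2}=\mathcal H\oplus\{\mathbf0\}$. For $I=[t,t']$,
\[
\bar\bz(t')-\bar\bz(t)=\sum_{\ell:\,I\cap\cT_\ell\ne\emptyset}(\bff_{I,\ell},\mathbf0)
+\Big(\bz(t')-\bz(t)-\sum_\ell\bff_{I,\ell},\,-\bp_I\Big)
+\big(\mathbf0,\,\bp_I+\bu(t')-\bu(t)\big).
\]
The summands are orthogonal to $\cL_\ell$, $\cL_{L+1}$, and $\cL_{L+2}$, respectively. For the middle one, this follows by integrating the identity in~\eqref{eq:gram} over $I$. Each summand has norm $O(\eta F)$.

Starting at $\bar\bz(0)$, add these summands one at a time, interval by interval. This gives points $\bv_0,\dots,\bv_{n'}$, with $n'\le(L+2)2^h\le n$ and $\bv_{n'}=\bar\bz(\pi)$. Each increment $\bv_j-\bv_{j-1}$ is orthogonal to an associated subspace. Both of its endpoints lie within $O(\eta F)$ of that subspace, because they lie within $O(\eta F)$ of every point of $\bar\bz(I)$. If $\bPi_j$ denotes the projector onto the orthogonal complement of that subspace, then
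\[
\varepsilon:=\sum_j\big(\|\bPi_j\bv_{j-1}\|^2+\|\bPi_j\bv_j\|^2\big)=O(2^h\eta^2F^2)=O\big(2^{-(1-8\beta)h}\big).
\]

\emph{Step 3: the orbit.} Let $\bz_0=\bv_0$ and $\bz_j=(\bI-\bPi_j)\bz_{j-1}$. The difference $\be_j=\bz_j-\bv_j$ satisfies $\be_j=(\bI-\bPi_j)\be_{j-1}-\bPi_j\bv_j$, so
\[
\|\be_j\|^2=\|\be_{j-1}\|^2-\|\bPi_j\be_{j-1}\|^2+\|\bPi_j\bv_j\|^2 .
\]
Summing gives $\|\be_{n'}\|^2+\sum_j\|\bPi_j\be_{j-1}\|^2\le\varepsilon$. Therefore the loss is $E=\sum_j\|\bPi_j\bz_{j-1}\|^2\le4\varepsilon$. By~\eqref{eq:gram}, $\|\bz_0\|^2\ge5/6$ and $\langle\bz_0,\bz_{n'}\rangle\le-5/6+o(1)$. Rescale so that $\|\bz_0\|=1$, and repeat the last projection until there are $n$ steps. Since $8\beta=32/q$ and $L+2\le11q+6$, the proposition follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Put $\alpha=1-2/(K-2)$. Consider any window, indexed by $1,\dots,\tau$. Let $\bz_t=(\bI-\bPi_{i_t}/\kappa)\bz_{t-1}$ with $\|\bz_0\|=1$, and let $E=1-\|\bz_\tau\|^2$. Every step satisfies $\|\bPi_{i_t}\bz_{t-1}\|^2\le\kappa E$.

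Choose a shortest subinterval $[a,b]$ whose set $\mathcal S$ of sensors satisfies $\sum_{i\in\mathcal S}\bPi_i\succeq\mu\bI$. By minimality, each of $i_a$ and $i_b$ occurs only once in it. Hence at most $K-2$ sensors occur strictly between $a$ and $b$. A qualitative counterpart of this reduction is Kopeck\'a's theorem for four subspaces~\cite{Kop}.

Fix $t\in(a,b]$. Starting from $\bz_a$, perform the steps $j=a+1,\dots,t-1$ at random: independently, apply $\bP_{i_j}$ with probability $1/\kappa$, and otherwise do nothing. The random endpoint has mean $\bz_{t-1}$. By Jensen's inequality, the expected loss is at most $E$. By Markov's inequality, the number of projections exceeds $m=32K\tau/(\mu\kappa)$ with probability at most $\mu/(32K)$. The displacement never exceeds $2$, so the upper bound of Theorem~\ref{thm:proj} gives
\[
\|\bz_{t-1}-\bz_a\|^2\le32^Km^\alpha E+\mu/(8K).
\]

For each $t\in(a,b]$ we have $\|\bPi_{i_t}\bz_a\|\le\sqrt{\kappa E}+\|\bz_{t-1}-\bz_a\|$, and also $\|\bPi_{i_a}\bz_a\|\le\sqrt{\kappa E}$. Consequently,
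\[
\mu(1-E)\le\sum_{i\in\mathcal S}\|\bPi_i\bz_a\|^2\le2K(\kappa+32^Km^\alpha)E+\mu/4 .
\]
Thus $E\ge c_{K,\mu}/(\kappa+(\tau/\kappa)^\alpha)$ for some $c_{K,\mu}>0$. By Lemma~\ref{lem:compare}, the product of the matrices $\bLambda_{i_t}$ over any window has norm at most $1-\varepsilon$, where
\[
\varepsilon=\frac{c_{K,\mu}\,\bar\lambda}{16\,\hat\lambda\,(\kappa+(\tau/\kappa)^\alpha)} .
\]
Since $\|\bLambda_i\|\le1$, iterating~\eqref{eq:err} gives $\limsup_t\|\bxi(t)\|\le(\tau/\varepsilon)(\Delta_x+c\Delta_n/\gamma)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
The upper bound in~\eqref{eq:main} is Theorem~\ref{thm:upper}. For the lower bound, it suffices to give an example for each of its two terms. Both examples start from $\bxi(0)=\mathbf0$.

First, take three normalized sensors in $\mathbb R^3$ whose kernels are the coordinate axes. In each period, use sensors $1$ and $2$ once each, and then sensor $3$ for $\tau-2$ steps. Assumption~\ref{ass:obs} holds with $\mu=1$. Under a constant unit drift along the third axis, the error at the ends of the periods tends to at least
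\[
\frac{\tau-2}{1-(1-1/\kappa)^2}\ge\frac{\tau\kappa}6 .
\]
This also proves the whole lower bound when $\tau/\kappa$ is bounded in terms of $K$.

Now let $\tau/\kappa$ be large, and put
\[
q=\lfloor K/12\rfloor,\qquad n=\Big\lfloor\frac{\tau}{8\kappa\ln(\tau/\kappa)}\Big\rfloor,\qquad r=\lceil2\kappa\ln n\rceil .
\]
Then $2nr+4\le\tau$. Take the orbit of Proposition~\ref{prop:lower}, with indices $i_1,\dots,i_n$ and loss $E$. By~\eqref{eq:q}, it uses at most $K-2$ subspaces. Replacing each $\cL_i$ by the span of $\{\bz_t:i_t=i\}$ does not change the orbit. We may therefore assume that the $\cL_i$ are proper subspaces of $\mathbb R^{n+1}$.

Adjoin a new orthogonal unit vector $\bg$ to the space and to every $\cL_i$. Put
\[
\be=\bz_0+\sqrt{-\langle\bz_0,\bz_n\rangle}\,\bg,\qquad\bff=\bz_n+\sqrt{-\langle\bz_0,\bz_n\rangle}\,\bg .
\]
Then $\be\perp\bff$ and $\|\bff\|^2\ge(1-E)\|\be\|^2$, and the product of the projections maps $\be$ to $\bff$. Use the enlarged subspaces as the kernels of normalized sensors in $\mathbb R^{n+2}$. Add normalized sensors $K-1$ and $K$ whose kernels are spanned by $\be$ and $\bff$, respectively. These two satisfy $\bPi_{K-1}+\bPi_K\succeq\bI$.

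Choose the periodic schedule whose product over one period is
\[
\bM=\bG^\top\bLambda_{i_n}^{\tau-2nr-4}\,\bG,\qquad\bG=\bLambda_K\,\bLambda_{i_n}^r\cdots\bLambda_{i_1}^r\,\bLambda_{K-1}.
\]
Every window of length $\tau$ contains sensors $K-1$ and $K$, so Assumption~\ref{ass:obs} holds with $\mu=1$. The matrix $\bM$ is positive semidefinite, and its largest eigenvalue $\lambda$ is below one by the preceding proof. We have $\|\bLambda_i^r-\bP_i\|\le e^{-r/\kappa}\le n^{-2}$. Moreover, $\bLambda_{K-1}$ fixes $\be$, while $\bLambda_K$ and $\bLambda_{i_n}$ fix $\bff$. Testing $\bM$ on $\be$ gives
\[
\lambda\ge(\sqrt{1-E}-1/n)^2\ge1-E-2/n .
\]

Let $\bv_0$ be a unit eigenvector for $\lambda$. Let $\bv_t$ be its image under the first $t$ factors of the period, so that $\|\bv_t\|\le1$. Choose the periodic drift with $\bdelta(t)=-\bv_{t-1}$ for $1\le t\le\tau$. By~\eqref{eq:err},
\[
\bxi((m+1)\tau)=\bM\,\bxi(m\tau)+\tau\lambda\bv_0 .
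\]
Hence $\|\bxi(m\tau)\|\to\tau\lambda/(1-\lambda)$, which is at least a constant multiple of $\tau n^{1-32/q}$. The strict inequality in~\eqref{eq:q} absorbs the logarithm in the definition of $n$. This proves~\eqref{eq:main}.

Finally, let $0<\alpha<1$. The quantity $\kappa+(\tau/\kappa)^\alpha$ is always at least $\tau^{\alpha/(1+\alpha)}$. It is at most three times that value when $\gamma=\tau^{\alpha/(1+\alpha)}$. For $\alpha=1-400/K$, we have $\alpha/(1+\alpha)\ge1/2-200/K$. For $\alpha=1-2/(K-2)$, we have $\alpha/(1+\alpha)=1/2-1/(2K-6)$. This proves~\eqref{eq:tuned}.
\end{IEEEproof}

\end{document}
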